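# A MATRIX MODULUS OF CONTINUITY FOR REGRESSION WITH BOUNDED NONREGULAR ERRORS

Claude

*Autonomous unpublished manuscript*

We bound the minimax mean squared error for a linear functional, or a vector of such functionals, over a convex class in fixed-design regression. The errors have a known density $(1-x^2)^{\alpha-1}g(x)$ on $(-1,1)$, where $1\le\alpha<2$ and $g$ is smooth and positive. Uniform errors have $\alpha=1$. The Fisher information is infinite, and the hardest one-dimensional subproblem can be easier than the full problem by a power of $n$.

We replace the Hellinger modulus by a relaxation in which a random perturbation, with second-moment matrix $\Sigma$, must satisfy $\Sigma\preceq\operatorname{diag}(\Sigma_{ii}^{1-\alpha/2})$. This modulus bounds the risk from above over every convex class with bounded regression values. If the class is also centrosymmetric and its norm has type 2, the modulus gives the risk to within constants when $\alpha>1$, and to within a factor $\log n$ when $\alpha=1$. An example shows that the lower bound needs some restriction on the class.

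In linear regression with uniform errors and any design of full rank $k$, the minimax risk of every contrast is given, to within a factor of order $\log 2k$, by the $\ell_1$ Lewis weights of the design. Over a Hölder class with equispaced design, all linear functionals are as hard as under Gaussian errors of one explicit, vanishing variance, again up to a logarithm when $\alpha=1$.

*Key words and phrases.* Minimax risk, modulus of continuity, nonregular regression, uniform errors, hardest subproblem, Lewis weights, type 2.

## 1. Introduction

Suppose we observe

$$Y_i=f_i+\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$

The unknown $f$ belongs to a convex subset $\mathbf F$ of a real linear space, and each $f_i$ is a linear function of $f$, such as its value at a design point. Given a linear map $T$ into $\mathbf R^m$, we ask for the minimax risk

$$R(\mathbf F)=\inf_{\hat T}\sup_{f\in\mathbf F}E|\hat T-Tf|^2,$$

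where $|\cdot|$ is the Euclidean norm.

For $m=1$, Donoho and Liu (1991b) showed that in Gaussian white noise this risk is nearly that of the hardest line segment in $\mathbf F$. It can therefore be read off from a modulus of continuity. They reached the same conclusion for several convex classes of densities, and proposed the Hellinger modulus as the counterpart of Fisher information outside root-$n$ problems.

A counterpart is most needed when the Fisher information is infinite. Throughout, the $\xi_i$ are i.i.d. with the known density

$$p(x)=(1-x^2)^{\alpha-1}g(x),\qquad |x|<1, \tag{1.2}$$

where $1\le\alpha<2$ and $g\in C^2[-1,1]$ is positive. The squared Hellinger distance between $p$ and its shift by a small $s$ has order $|s|^\alpha$ [Ibragimov and Has'minskii (1981), Chapter VI]. The two-point modulus for (1.1) is accordingly

$$\omega=\sup\Big\{|Th|:\ h\in\mathbf F-\mathbf F,\ \sum_i|h_i|^\alpha\le1\Big\}. \tag{1.3}$$

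This can give the wrong rate, even for the average of a Lipschitz function. Our purpose is to find the quantity which should replace it.

Let $\delta$ be a random element of the linear space taking finitely many values, and put $\sigma_i^2=E\delta_i^2$. Call $\delta$ *masked* if

$$E\Big(\sum_iw_i\delta_i\Big)^2\le\sum_iw_i^2\sigma_i^{2-\alpha}\qquad\text{for all }w\in\mathbf R^n. \tag{1.4}$$

The *matrix modulus* is defined by

$$\Omega^2=\sup\{E|T\delta|^2:\ \delta\in\mathbf F-\mathbf F,\ \delta\text{ masked}\}. \tag{1.5}$$

A nonrandom $h$ is masked exactly when $\sum|h_i|^\alpha\le1$. Thus (1.3) is the rank-one case of (1.5).

Write $\ell_d=\log 2d$ if $\alpha=1$, and $\ell_d=1$ if $\alpha>1$. For every convex class on which all $|f_i|\le M$, we prove

$$R(\mathbf F)\le C(p,M)\,\Omega^2. \tag{1.6a}$$

For every centrosymmetric convex class whose norm has type 2 constant $\tau$, we prove

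$$R(\mathbf F)\ge\frac{c(p)}{\tau^2\ell_n}\,\Omega^2. \tag{1.6b}$$

Both bounds hold for every $n$, and the constants do not depend on the design, on $T$ or on any dimension. We treat the following cases.

1. Ellipsoids and Sobolev balls with integrability exponent in $[2,\infty)$, with bounded regression values, for any design and any $T$. Here (1.6) applies directly.
2. Linear regression with any design matrix of full rank. For uniform errors no bound on the coefficients is needed.
3. Hölder classes with equispaced design, for all real linear functionals.

The second case permits a comparison with classical theory. If $f_i=x_i'\theta$ with $\theta\in\mathbf R^k$, and the errors have finite Fisher information $I$, the efficient covariance $V$ satisfies $V^{-1}=I\sum x_ix_i'$. Under (1.2), the modulus leads instead to

$$V^{-1}=\sum_i(x_i'Vx_i)^{\alpha/2-1}x_ix_i'. \tag{1.7}$$

This is the equation which Lewis (1978) introduced to study subspaces of $L_\alpha$. For uniform errors and a design with $k$ orthogonal columns of signs, it gives $k/n^2$ for each coefficient. Least squares has variance of order $1/n$, whereas no one-dimensional subproblem is harder than order $1/n^2$.

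## 2. The matrix modulus

Condition (1.4) has the following motivation. If $f_i$ is uncertain at scale $\sigma_i$, the edges of the error density are blurred at that scale. The $i$th observation then has Fisher information of order $\sigma_i^{\alpha-2}$, like a Gaussian observation of variance $\sigma_i^{2-\alpha}$. A masked perturbation is one which is hidden by the blurring that it causes.

Since $x^{1-\alpha/2}$ is concave, (1.4) is a convex constraint on the matrix $(E\delta_i\delta_j)$. We shall often use the following scaling rule:

$$\text{if (1.4) holds with a factor }K\ge1\text{ on the right, then }b\delta\text{ is masked for }0<b\le K^{-1/\alpha}. \tag{2.1}$$

Indices with $\sigma_i=0$ are omitted from sums containing negative powers of $\sigma_i$.

**LEMMA 1.** *Let $m=1$ and let $\delta\in\mathbf F-\mathbf F$ be masked. There is an $h\in\mathbf F-\mathbf F$ with*

$$(Th)^2=E(T\delta)^2,\qquad\sum_ih_i^2\sigma_i^{\alpha-2}\le1. \tag{2.2}$$

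*If $\mathbf F$ has dimension $d\ge1$, then $\omega\le\Omega\le d^{1/\alpha-1/2}\omega$.*

PROOF. We may assume $E(T\delta)^2>0$. Put $Z=T\delta/(E(T\delta)^2)^{1/2}$ and $h=E(Z\delta)$. As $E|Z|\le1$, the point $h$ lies in the symmetric convex set $\mathbf F-\mathbf F$. Cauchy–Schwarz and (1.4) give $(\sum w_ih_i)^2\le\sum w_i^2\sigma_i^{2-\alpha}$ for all $w$, whence (2.2).

The matrix with entries $(\sigma_i\sigma_j)^{\alpha/2-1}E\delta_i\delta_j$ has norm at most 1 and rank at most $d$. So its trace $\sum\sigma_i^\alpha$ is at most $d$. Hölder's inequality and (2.2) now give $\sum|h_i|^\alpha\le d^{1-\alpha/2}$, and we rescale $h$. □

In particular, $\Omega=\omega$ on a segment. The two moduli can be far apart only in high dimension.

## 3. Upper bounds

**THEOREM 2.** *Let $\mathbf F$ be convex, and suppose $|f_i|\le M$ for all $i$ and all $f\in\mathbf F$. Then $R(\mathbf F)\le C\Omega^2$, where $C$ depends only on $p$ and $M$.*

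The proof rests on a fact about a single observation. A guess at $f_i$ which is accurate to within $s$ lets us reduce the variance to order $s^{2-\alpha}$. No bias results when the guess is poor.

**LEMMA 3.** *For $0<s\le2M$ there is a function $\varphi_s$ such that, for all $|e|\le2M$,*

$$E\varphi_s(e+\xi)=e,\qquad E\varphi_s(e+\xi)^2\le C_1s^{1-\alpha}(s+|e|).$$

*The constant $C_1$ depends only on $p$ and $M$.*

This is proved in Appendix A. We set $\varphi_0=0$.

PROOF OF THEOREM 2. If $T$ is unbounded on $\mathbf F$, then $\Omega=\infty$, since one fixed multiple of every difference is masked. Otherwise we may restrict estimators to a closed ball containing $T(\mathbf F)$. They then form a convex weak\*-compact subset of $L_\infty$, on which each risk is convex and lower semicontinuous. By the minimax theorem [Fan (1953)], it suffices to bound the Bayes risk of an arbitrary finitely supported prior. Let $f$ be drawn from such a prior.

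For $j\ge0$, let $\mathcal E_j$ be the experiment which reveals $(i,Y_i)$ for $i$ in a random set $S$. Each index belongs to $S$ with probability $2^{-j}$, independently of everything else. Let $\delta^j$ be the difference of two independent draws from the posterior in $\mathcal E_j$, and put $\sigma_{j,i}^2=E(\delta_i^j)^2$. For any linear form $L$, the Bayes risk for $Lf$ in $\mathcal E_j$ is $\frac12E(L\delta^j)^2$. We claim that

$$E\Big(\sum_iw_i\delta_i^j\Big)^2\le16\,C_12^j\sum_iw_i^2\sigma_{j+1,i}^{2-\alpha}. \tag{3.1}$$

To prove this, divide all $n$ indices into sets $A_1,A_2$ by independent fair coins. The observations in $S\cap A_2$ form a copy of $\mathcal E_{j+1}$. Let $\hat f$ be the posterior mean given that copy, and put $e_i=f_i-\hat f_i$ and $s_i=\sigma_{j+1,i}$. Then $|e_i|\le2M$ and $E|e_i|\le s_i\le 2M$. For $i\in A_1$ define

$$\tilde f_i=\hat f_i+2^j1_{\{i\in S\}}\varphi_{s_i}(Y_i-\hat f_i). \tag{3.2}$$

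Condition on $f$, on $A_1$ and on the copy of $\mathcal E_{j+1}$. By Lemma 3, the errors $\tilde f_i-f_i$, $i\in A_1$, are then independent and centered. Their variances are at most $2^jC_1s_i^{1-\alpha}(s_i+|e_i|)$, and vanish if $s_i=0$. Hence

$$E\Big(\sum_{i\in A_1}w_i(\tilde f_i-f_i)\Big)^2\le2C_12^j\sum_iw_i^2s_i^{2-\alpha}.$$

Define $\tilde f_i$ on $A_2$ by exchanging the two sets. Then $\sum w_i\tilde f_i$ is a randomized estimator in $\mathcal E_j$, with risk at most four times the last bound. This proves (3.1).

We now combine all sampling rates into one perturbation. Let $\delta$ be distributed as $\delta^j$ with probability $\pi_j=\frac{15}{16}16^{-j}$. It takes finitely many values in $\mathbf F-\mathbf F$. Since $\sigma_i^2\ge\pi_{j+1}\sigma_{j+1,i}^2$ and $\alpha\ge1$,

$$\sigma_{j+1,i}^{2-\alpha}\le\pi_{j+1}^{-1/2}\sigma_i^{2-\alpha}.$$

Also $\sum_j2^j\pi_j\pi_{j+1}^{-1/2}\le8$. Averaging (3.1) therefore gives (1.4) with the factor $K=\max(1,128C_1)$. By (2.1),

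$$\Omega^2\ge K^{-2/\alpha}E|T\delta|^2\ge K^{-2/\alpha}\pi_0E|T\delta^0|^2.$$

The last expectation is twice the Bayes risk in the full experiment $\mathcal E_0$. □

## 4. Lower bounds

In place of a segment, we use a family with as many independent coefficients as the perturbation requires. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs.

**THEOREM 4.** *Suppose $f^0+\mathbf B\subset\mathbf F$, where $\mathbf B=-\mathbf B$ is convex, with gauge $\|\cdot\|$. Let $a^1,\dots,a^k$ lie in the span of $\mathbf B$. If $\delta=\sum_j\varepsilon_ja^j$ is masked and $E\|\delta\|^2\le1$, then*

$$R(\mathbf F)\ge\frac{c}{\ell_{\min(k,n)}}\,E|T\delta|^2,$$

*where $c>0$ depends only on $p$.*

The first step is to write the error law as a mixture of regular ones.

**LEMMA 5.** *We have $p=\sum_{\nu\in\mathbf Z}q_\nu p_\nu$, where $0<q_\nu\le C2^{-\alpha|\nu|}$. Each $p_\nu$ is a compactly supported density with a Lipschitz square root and with Fisher information at most $C4^{|\nu|}$.*

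PROOF. Put $z(x)=\log_2((1+x)/(1-x))$. Let $\chi_\nu(x)=\cos(\pi(z(x)-\nu)/2)$ when $|z(x)-\nu|\le1$, and let $\chi_\nu(x)=0$ otherwise. Then $\sum\chi_\nu^2=1$ on $(-1,1)$, and we take $q_\nu p_\nu=p\chi_\nu^2$.

On the support of $\chi_\nu$ we have $1-x^2\asymp2^{-|\nu|}$. There $p\asymp2^{-(\alpha-1)|\nu|}$, while $|p'/p|$ and $|\chi_\nu'|$ are $O(2^{|\nu|})$. Both $\int\chi_\nu^2$ and the length of the support have order $2^{-|\nu|}$. Hence $q_\nu\asymp2^{-\alpha|\nu|}$ and $4q_\nu^{-1}\int((\sqrt p\,\chi_\nu)')^2\le C4^{|\nu|}$. □

If the component of each error is revealed, the experiment becomes regular, with a random information matrix. That matrix has infinite mean, so Jensen's inequality is of no use. The next lemma shows that the rare, very precise observations nevertheless contribute little in any fixed direction.

**LEMMA 6.** *Let $u_1,\dots,u_n\in\mathbf R^k$ be unit vectors, and let $\mu_i\ge0$ satisfy $\sum\mu_iu_iu_i'\preceq I$. Let $y_i\ge0$ be independent, with $P(y_i>y)\le A\mu_iy^{-\alpha/2}$ for all $y>0$. Then*

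$$E\Big(I+\sum_iy_iu_iu_i'\Big)^{-1}\succeq\frac{c(A,\alpha)}{\ell_{\min(k,n)}}\,I.$$

This is proved in Appendix B.

PROOF OF THEOREM 4. Write $(a_i^1,\dots,a_i^k)'=\sigma_iu_i$ with $|u_i|=1$. Condition (1.4) says that the matrix with rows $\sigma_i^{\alpha/2}u_i'$ has norm at most 1. That is,

$$\sum_i\sigma_i^\alpha u_iu_i'\preceq I. \tag{4.1}$$

For $\gamma\in\mathbf R^k$ put $N(\gamma)=\|\sum\gamma_ja^j\|$. If $L$ is a linear form with $|L|\le\|\cdot\|$, then $\sum_j(La^j)^2=E(L\delta)^2\le1$. By Hahn–Banach, $N$ is therefore 1-Lipschitz.

Let $\rho(\gamma)=\prod_j\cos^2(\pi\gamma_j/2)$ on $[-1,1]^k$. This density has Fisher information matrix $\pi^2I$. A vector $\gamma$ with density $\rho$ is a conditional expectation of a vector of independent signs, so $E_\rho N^2\le1$. Put $\zeta=\min(1,(3-N)_+)$. Then $\int\rho\zeta^2\ge P_\rho(N\le2)\ge3/4$.

Give $\gamma$ the prior density proportional to $\rho\zeta^2$, and let

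$$f=f^0+\tfrac14\sum_j\gamma_ja^j.$$

This lies in $\mathbf F$ almost surely. The prior has Fisher information at most $\frac83(\pi^2+4)|v|^2\le37|v|^2$ in the direction $v$.

Reveal the labels $\nu_1,\dots,\nu_n$ of Lemma 5, which are independent of $\gamma$. Consider one coordinate $T_l$ of $T$, and put $t=(T_la^1,\dots,T_la^k)'$. Given the labels, the joint density of $(\gamma,Y)$ has compact support and a Lipschitz square root. Let $D_v$ be its logarithmic derivative with respect to $\gamma$ in the direction $v$. Integration by parts gives, conditionally on the labels,

$$E(\hat T_l-T_lf)D_v=\tfrac14t'v,\qquad ED_v^2\le37|v|^2+C\sum_i4^{|\nu_i|}\sigma_i^2(u_i'v)^2.$$

Apply Cauchy–Schwarz, as in the van Trees inequality [Gill and Levit (1995)], and optimize over $v$. The conditional Bayes risk is at least

$$c\,t'\Big(I+\sum_iy_iu_iu_i'\Big)^{-1}t,\qquad y_i=4^{|\nu_i|}\sigma_i^2.$$

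By Lemma 5, $P(y_i>y)\le A\sigma_i^\alpha y^{-\alpha/2}$ with $A=A(p)$. So (4.1) and Lemma 6 bound the Bayes risk below by $c|t|^2/\ell_{\min(k,n)}$. The prior does not depend on $l$, and we may sum over $l$. □

The *type 2 constant* of $\mathbf B$ is the least $\tau\ge1$ such that $E\|\sum\varepsilon_jb^j\|^2\le\tau^2\sum\|b^j\|^2$ for all finite sequences $(b^j)$ in its span.

**COROLLARY 7.** *Suppose $f^0+\mathbf B\subset\mathbf F\subset f^0+\kappa\mathbf B$, where $\kappa\ge1$ and $\mathbf B=-\mathbf B$ is convex with type 2 constant $\tau$. Then*

$$R(\mathbf F)\ge\frac{c(p)}{\kappa^2\tau^2\ell_n}\,\Omega^2.$$

*If also all $|f_i|\le M$ on $\mathbf F$ and $\alpha>1$, then $R(\mathbf F)\asymp\Omega^2$, with constants depending only on $p,M,\kappa,\tau$.*

PROOF. Let a masked $\delta$ take the values $h^j\in\mathbf F-\mathbf F$ with probabilities $\pi_j$. Then $\sum\varepsilon_j\sqrt{\pi_j}\,h^j$ has the same second moments, so it too is masked. Since $\|h^j\|\le2\kappa$, Theorem 4 applies to $a^j=\sqrt{\pi_j}\,h^j/(2\kappa\tau)$. □

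Ellipsoids have $\tau=1$. Subspaces of $L_q$ with $2\le q<\infty$, including the corresponding Sobolev spaces, have $\tau\le C\sqrt q$. An intersection of $N$ symmetric slabs has $\tau\le C\sqrt{\log2N}$. See Ledoux and Talagrand (1991), Chapter 9.

Applied to segments, with $k=1$, Theorems 2 and 4 show that the hardest segment in a bounded convex class has risk of order $\omega^2$.

## 5. Calculations

### 5.1. Linear models

Let $f_i=x_i'\theta$, where the $x_i$ are nonzero and span $\mathbf R^k$. Equation (1.7) has a positive definite solution $V$, obtained by minimizing $\sum(x_i'Vx_i)^{\alpha/2}-\frac\alpha2\log\det V$. The numbers $(x_i'Vx_i)^{\alpha/2}$ are the $\ell_\alpha$ *Lewis weights* of the design [Lewis (1978), Cohen and Peng (2015)]. With $a_i=V^{1/2}x_i$ and $r_i=|a_i|$, the equation reads

$$\sum_ir_i^{\alpha-2}a_ia_i'=I. \tag{5.1}$$

By the equivalence of (1.4) and (4.1), the perturbation $V^{1/2}\varepsilon$ is masked.

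It is also the largest masked perturbation. Indeed, let $\delta\in\mathbf R^k$ be masked. Let $\lambda$ be the top eigenvalue of $V^{-1/2}(E\delta\delta')V^{-1/2}$, with unit eigenvector $v$. Then $\sigma_i\le\sqrt\lambda\,r_i$. Taking $w_i=r_i^{\alpha-2}a_i'v$ in (1.4) and using (5.1) gives $\lambda\le\lambda^{1-\alpha/2}$. Thus $E\delta\delta'\preceq V$. For unrestricted $\theta$ we have found that

$$\Omega^2=\operatorname{tr}TVT'.$$

**THEOREM 8.** (a) *For errors (1.2), $R(\mathbf R^k)\ge c(p)\operatorname{tr}(TVT')/\ell_k$.*

(b) *For errors uniform on $(-1,1)$, there is an estimator with*

$$E_\theta(\hat\theta-\theta)(\hat\theta-\theta)'\preceq324\,V\qquad\text{for all }\theta\in\mathbf R^k.$$

(c) *For errors (1.2), let $\mathbf F=\{\theta:\max|x_i'\theta|\le1\}$, and suppose $\max x_i'Vx_i\le1/\log2n$. Then*

$$c(p)\operatorname{tr}(TVT')/\ell_k\le R(\mathbf F)\le C(p)\operatorname{tr}TVT'.$$

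PROOF. For (a), apply Theorem 4 to $V^{1/2}\varepsilon$ with $\mathbf B=\mathbf R^k$, whose gauge is zero. The upper bound in (c) follows from Theorem 2. For the lower bound, $E\max_i(a_i'\varepsilon)^2\le C\log(2n)\max r_i^2\le C$. So Theorem 4 applies to a fixed multiple of $V^{1/2}\varepsilon$. Part (b) is proved in Appendix C. □

If the design has orthogonal columns of signs, then $V=k^{2/\alpha-1}n^{-2/\alpha}I$. A single coefficient has $\omega=n^{-1/\alpha}$. Thus the factor in Lemma 1 is attained.

### 5.2. Hölder classes

Let $f_i=f(i/n)$. Let $\mathbf H_\beta$ be the unit ball of the Hölder space of order $\beta>0$ on $[0,1]$, with a norm that includes the supremum norm. Suppose $\mathbf F$ is convex and

$$f^0+\kappa^{-1}\mathbf H_\beta\subset\mathbf F\subset\kappa\mathbf H_\beta. \tag{5.2}$$

This allows asymmetric classes, such as the bounded decreasing Lipschitz functions. Define

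$$\omega_2(\epsilon)=\sup\Big\{|Th|:\ h\in\mathbf F-\mathbf F,\ n^{-1}\sum_ih_i^2\le\epsilon^2\Big\},\qquad\epsilon_n^2=n^{-(2\beta+1)/(\alpha\beta+1)}.$$

**THEOREM 9.** *Assume (5.2). For $n\ge n_0(\beta)$ and every real linear functional $T$,*

$$c\,\omega_2^2(\epsilon_n)/\ell_n\le R(\mathbf F)\le C\,\omega_2^2(\epsilon_n),$$

*where $c$ and $C$ depend only on $p,\beta,\kappa$.*

PROOF. Put $b=n^{-1/(\alpha\beta+1)}$ and $r=b^\beta$. Then $nb=r^{-\alpha}$ and $n\epsilon_n^2=r^{2-\alpha}$.

Local polynomial weights $W_{il}$ with bandwidth $b$ satisfy $\sum_lW_{il}^2\le C/(nb)$, and $|h_i-\sum_lW_{il}h_l|\le Cr$ for $h\in\mathbf F-\mathbf F$ [Tsybakov (2009), Section 1.6]. Let $\delta\in\mathbf F-\mathbf F$ be masked, and put $\sigma=\max\sigma_i$. Using these weights in (1.4) gives

$$\sigma\le Cr+Cr^{\alpha/2}\sigma^{1-\alpha/2},$$

so $\sigma\le C'r$. By (2.2), $\Omega\le\omega_2(C''\epsilon_n)\le C''\omega_2(\epsilon_n)$ with $C''\ge1$. Theorem 2 gives the upper bound.

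For the lower bound, let $h\in\mathbf F-\mathbf F$ have $\sum h_i^2\le r^{2-\alpha}$. Choose a smooth $\chi$ supported in $[-1,1]$ with $\sum_j\chi(x-j)^2=1$. Put

$$\delta(x)=\varepsilon_*h(x)+r\sum_{j=0}^{\lceil1/b\rceil}\varepsilon_j\chi(x/b-j),$$

with independent signs. Its Hölder norm is bounded, and $\sigma_i\ge r$ for every $i$. Each bump covers at most $3nb$ design points, and each design point lies under at most two bumps. Hence

$$E\Big(\sum_iw_i\delta_i\Big)^2\le(r^{2-\alpha}+6nbr^2)|w|^2=7r^{2-\alpha}|w|^2.$$

By (2.1), Theorem 4 applies to a fixed multiple of $\delta$. Finally, $E(T\delta)^2\ge(Th)^2$. □

Up to absolute constants, $\omega_2^2(\epsilon_n)$ is the minimax risk under Gaussian errors of variance $n\epsilon_n^2=n^{-(2-\alpha)\beta/(\alpha\beta+1)}$ [Donoho (1994)]. For the average $T f=n^{-1}\sum f_i$, the risk lies between $c\epsilon_n^2/\ell_n$ and $C\epsilon_n^2$. The hardest segment gives only $\omega^2\le n^{-2/\alpha}$, which is smaller by a power of $n$ for every $\beta$.

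## 6. Discussion

### 6.1. Relation to other work

Two-point bounds are known to have the right order for convex sets of distributions and for certain exponential families [Donoho and Liu (1991a, b), Juditsky and Nemirovski (2009), Polyanskiy and Wu (2019)]. Those results do not cover (1.2), since a convex class of regression functions does not give a convex class of laws.

For Gaussian errors and vector targets, hardest rectangles appear in Donoho, Liu and MacGibbon (1990). Lower bounds optimized over prior covariances appear in Juditsky and Nemirovski (2018). Our use of type 2 follows that line of work. The new feature of (1.4) is that the perturbation determines its own noise level. Foucart and Paouris (2023) prove near-optimality of linear estimators for log-concave errors, but under a criterion that differs from the minimax risk.

Particular nonregular problems have a long history. Korostelev and Tsybakov (1993) estimate the area under a Hölder boundary by correcting a preliminary estimate, and (3.2) uses this idea. Reiss and Selk (2017) treat weighted integrals over Hölder and monotone classes with one-sided errors. The exponent for the average in Section 5.2 with $\alpha=1$ is the one found in these works, which have no logarithmic gap in their own models.

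Yi and Neykov (2024) study the Chebyshev estimator and minimax bounds in linear regression with uniform errors. Lin, Martin and Yang (2019) base a design criterion for nonregular models on Hellinger information. Theorem 8 shows that a two-point criterion can miss a power of the dimension. We know of no earlier formula covering general classes and functionals, or of an earlier use of Lewis weights to express this risk.

That estimation error smooths the error density, at a self-consistent scale, is known for M-estimation with Gaussian designs in proportional asymptotics [Bean, Bickel, El Karoui and Yu (2013), Donoho and Montanari (2016)]. Exchanging the halves of a sample is as in Schick (1986). Unbiased rounding under uniform noise is the principle of dither [Schuchman (1964)]. Repeated halving and the contraction property of (1.7) are used by Cohen and Peng (2015) for computing and sampling with Lewis weights.

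### 6.2. The logarithm at $\alpha=1$

The logarithm cannot be removed from Theorems 4 and 8(a). Take uniform errors and $N$ pairs of observations, with means $\theta_j\pm\theta_0$ for $j=1,\dots,N$. Solving (1.7) gives $V_{00}=(N+1)/(4N^2)$.

The half-differences within pairs are a sample from the triangular density centered at $\theta_0$. This density has Hellinger affinity at most $\exp(-cs^2\log(4/s))$ with its shift by $s\in(0,2]$. Its likelihood is log-concave, so the maximum likelihood estimator satisfies

$$P(|\hat\theta_0-\theta_0|>s)\le2\exp(-cNs^2\log(4/s)).$$

The error is at most 2. Integration gives a risk of $O(1/(N\log N))$.

### 6.3. Classes without type 2

Let $H^1=\mathbf 1,H^2,\dots,H^n$ be the columns of a Hadamard matrix. Take $\mathbf F=\{\sum c_jH^j:\sum|c_j|\le1\}$ and $T=c_1$. A randomly chosen column has second-moment matrix $I$. It is therefore masked, and $\Omega^2\ge1/n$.

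From a random half of the data, linear estimates recover all the $c_j$ with expected maximum error $O(\sqrt{\log n/n})$, by Hoeffding's inequality. Project these estimates onto the $\ell_1$ ball in the maximum norm. Since $|x|^2\le\|x\|_1\|x\|_\infty$, the resulting estimate has

$$n^{-1}\sum_iE(\hat f_i-f_i)^2\le Cs^2,\qquad s=(\log n/n)^{1/4}.$$

Use it in (3.2), with $j=0$ and all $s_i=s$, and average the $\tilde f_i$. This gives $R(\mathbf F)\le Cs^{2-\alpha}/n$, which is below $\Omega^2$ by a power of $n$.

### 6.4. What remains open

We have not determined the risk for every convex class, and Section 6.3 shows that $\Omega$ cannot do so. Our upper bounds use both edges of the error density, so one-sided errors are not covered. The constants are not sharp. Finally, the estimators are obtained by existence arguments.

## APPENDIX A

**Unbiased estimation near a preliminary value.**

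PROOF OF LEMMA 3. Let $q$ be the density of $1-\xi$, supported in $[0,2]$, and let $\hat q$ be its Laplace transform. We first show that, for some $\lambda_0\ge1$,

$$|\hat q(z)|\ge c|z|^{-\alpha}\qquad(\operatorname{Re}z\ge\lambda_0). \tag{A.1}$$

Use a smooth cutoff to write $q=q_0+q_1$, with supports in $[0,3/2]$ and $[1,2]$.

We have $q_0(u)=u^{\alpha-1}G(u)$, where $G$ is $C^2$ with compact support and $G(0)>0$. The function $u^{\alpha-1}(G(u)-G(0))$ vanishes at 0. It has a bounded derivative and an integrable second derivative on $(0,\infty)$. Two integrations by parts give

$$\hat q_0(z)=G(0)\Gamma(\alpha)z^{-\alpha}+O(|z|^{-2}).$$

Next, $|q_1^{(j)}(u)|\le C(2-u)^{\alpha-1-j}$ for $j=0,1,2$. Split the integral defining $\hat q_1$ at $2-1/|z|$, and integrate the left part twice by parts. This gives $|\hat q_1(z)|\le Ce^{-\operatorname{Re}z}|z|^{-\alpha}$. As $\alpha<2$, (A.1) follows.

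Define $\mu(e)$ to be $0$ for $e\le-s$, to be $(e+s)^2/(4s)$ for $|e|\le s$, and to be $e$ for $e\ge s$. Then

$$\mu(e)-\mu(-e)=e. \tag{A.2}$$

The function $t\mapsto\mu(t-s)$ on $[0,\infty)$ has Laplace transform $U(z)=(1-e^{-2sz})/(2sz^3)$. For $\operatorname{Re}z\ge\lambda_0$,

$$|U(z)/\hat q(z)|^2\le C|z|^{2\alpha-4}\min(1,(s|z|)^{-2})\le Cs^{1-\alpha}|z|^{\alpha-3}.$$

By the Paley–Wiener and Plancherel theorems, $U/\hat q$ is the Laplace transform of a real function $\psi$ which vanishes on $(-\infty,0)$ and satisfies

$$\int_0^\infty\psi(t)^2e^{-2\lambda t}\,dt\le Cs^{1-\alpha}\lambda^{\alpha-2}\qquad(\lambda>\lambda_0). \tag{A.3}$$

We have $(\psi*q)(t)=\mu(t-s)$ for every $t$, both sides being continuous. Put $\varphi^+(y)=\psi(y-1+s)$. Then $E\varphi^+(e+\xi)=\mu(e)$.

Let $b=s+|e|\le4M$. Use $q(u)\le Cu^{\alpha-1}$, and take $\lambda=\lambda_0+1/b$ in (A.3). We get

$$E\varphi^+(e+\xi)^2\le Cb^{\alpha-1}\int_0^b\psi^2\le C(p,M)\,s^{1-\alpha}b.$$

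The same construction for $-\xi$, followed by reflection, gives $\varphi^-$ with mean $\mu(-e)$ and the same bound. By (A.2), $\varphi_s=\varphi^+-\varphi^-$ has the stated properties. □

## APPENDIX B

**The inverse of a heavy-tailed information matrix.**

PROOF OF LEMMA 6. Put $S=\sum\mu_iu_iu_i'$ and $d=\min(k,n)$. Then $\mu_i\le1$ and $\sum\mu_i\le d$. Fix a unit vector $t$.

*Reduction to Poisson levels.* For $j\ge0$ let $\eta_j=2^{-\alpha j}/4$. Since $\alpha\ge1$,

$$\sum_j\eta_j\le\tfrac12,\qquad\sum_{l>j}\eta_l\le\eta_j.$$

Choose $\Lambda$ with $A\Lambda^{-\alpha/2}=1/8$. Let $N_{ij}$ be Poisson variables with means $\eta_j\mu_i$, independent of each other and of the $y_i$. We claim that $y_i$ is stochastically smaller than

$$y_i^*=\min(y_i,\Lambda)+4\Lambda\sum_{j\ge0}4^jN_{ij}.$$

The tail comparison is clear below $\Lambda$. For $\Lambda4^j\le y<\Lambda4^{j+1}$,

$$P(y_i>y)\le\eta_j\mu_i/2\le P(N_{ij}\ge1)\le P(y_i^*>y).$$

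The quantity $t'(I+\sum y_iu_iu_i')^{-1}t$ decreases in each $y_i$, so we may replace $y_i$ by $y_i^*$.

Let $J=\lceil\log_2d\rceil$. With probability at least $3/4$, all $N_{ij}$ with $j>J$ vanish, and this event is independent of the other variables. It therefore suffices to bound $E\,t'Q^{-1}t$ from below, where

$$Q=I+\sum_i\min(y_i,\Lambda)u_iu_i'+4\Lambda\sum_{j=0}^J4^jM_j,\qquad M_j=\sum_iN_{ij}u_iu_i'.$$

For any square-integrable random vector $v$, two applications of Cauchy–Schwarz give

$$(E\,t'v)^2\le E\,t'Q^{-1}t\cdot E\,v'Qv. \tag{B.1}$$

*A trial direction.* We correct $t$ for the observations at each level in turn, from the least precise to the most precise. Put

$$v_0=t,\qquad v_{j+1}=(I-M_j)v_j,\qquad v=v_{J+1}.$$

We have $EM_j=\eta_jS$ and $EM_j^2=\eta_jS+\eta_j^2S^2$. Hence $E(I-M_j)^2\preceq I$.

Let $P_j=(I-M_J)\cdots(I-M_j)$, with $P_{J+1}=I$. By independence, for each fixed $x$,

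$$E|P_jx|^2\le|x|^2,\qquad E\,x'P_jx\ge\Big(1-\sum_{l\ge j}\eta_l\Big)|x|^2.$$

It follows that

$$E|(P_j-I)x|^2\le2|x|^2\sum_{l\ge j}\eta_l. \tag{B.2}$$

Since $v=P_jv_j$ and $P_j$ is independent of $v_j$, we obtain

$$E|v_j|^2\le1,\qquad E\,t'v\ge\tfrac12,\qquad E|v-v_j|^2\le4\eta_j. \tag{B.3}$$

*The cost of one level.* For a Poisson variable $N$ with mean $\lambda$, we have $E\,N\phi(N)=\lambda E\phi(N+1)$. Increasing $N_{ij}$ by one changes $v$ into $v-(u_i'v_j)P_{j+1}u_i$. Because $|u_i|=1$, the inner product of this vector with $u_i$ is

$$u_i'(v-v_j)-(u_i'v_j)\,u_i'(P_{j+1}-I)u_i.$$

Square this expression and sum over $i$ with weights $\eta_j\mu_i$. Use $S\preceq I$, the independence of $v_j$ and $P_{j+1}$, and (B.2)–(B.3). The result is

$$E\,v'M_jv\le\eta_j\big(2E|v-v_j|^2+4\eta_jE|v_j|^2\big)\le12\eta_j^2. \tag{B.4}$$

Finally, $v$ is independent of the $y_i$, and $E\min(y_i,\Lambda)\le C\mu_i$ because $\alpha<2$. Together with (B.4), this gives

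$$E\,v'Qv\le C+3\Lambda\sum_{j=0}^J4^{(1-\alpha)j}\le C'\ell_d.$$

Substitution in (B.1) completes the proof. □

## APPENDIX C

**Unrestricted linear regression with uniform errors.**

We use the following case of Marcus, Spielman and Srivastava (2015), Corollary 1.5. If $\sum v_iv_i'=I$ and all $|v_i|^2\le\eta$, the indices can be split into two sets such that each partial sum has norm at most $(2^{-1/2}+\sqrt\eta)^2$. For $\eta=1/100$, each partial sum is consequently at least $I/3$.

PROOF OF THEOREM 8(b). We prove the following assertion. Suppose that $r_i>0$,

$$|a_i|\le r_i,\qquad S=\sum_ia_ia_i'/r_i\succeq I, \tag{C.1}$$

and that $Y_i=a_i'\gamma+\xi_i$. Then some estimator of $\gamma$ has mean squared error matrix at most $324\,I$ for all $\gamma$. The theorem follows from (5.1), with $\gamma=V^{-1/2}\theta$.

We use induction on the least integer $q\ge0$ with $3^q\min r_i>1/100$. Replacing $a_i$ by $S^{-1/2}a_i$ and $\gamma$ by $S^{1/2}\gamma$, we may assume $S=I$.

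Let $H=\{i:r_i>1/100\}$. For $i\in H$ we have $\operatorname{Var}Y_i=1/3\le34r_i$. If $q=0$, all indices lie in $H$, and $\sum a_iY_i/r_i$ is the required estimator.

Suppose $q>0$. Outside $H$, the vectors $a_i/\sqrt{r_i}$ have squared length at most $1/100$. Replace each vector $v$ indexed by $H$ with $N$ copies of $v/\sqrt N$, for large $N$, and apply the partition theorem. This divides the complement of $H$ into sets $L_1,L_2$ with

$$S_b=\sum_{i\in L_b\cup H}a_ia_i'/r_i\succeq I/3,\qquad b=1,2.$$

On $L_1\cup H$, the pairs $(3a_i,3r_i)$ satisfy (C.1), for the parameter $\gamma/3$ and with a smaller $q$. By induction these observations give an estimator $\tilde\gamma$ with mean squared error matrix at most $9\cdot324\,I$. So $e_i=a_i'(\gamma-\tilde\gamma)$ has $E|e_i|\le54r_i$.

Let $\varphi$ round to the nearest even integer. For every real $e$, the variable $\varphi(e+\xi)$ has mean $e$ and variance at most $2|e|$. Put

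$$\tilde Y_i=a_i'\tilde\gamma+\varphi(Y_i-a_i'\tilde\gamma)\quad(i\in L_2),\qquad\tilde Y_i=Y_i\quad(i\in H).$$

Given the observations in $L_1\cup H$, the errors $\tilde Y_i-a_i'\gamma$ for $i\in L_2$ are independent and centered. Hence all the errors on $L_2\cup H$ are uncorrelated, with variances at most $108r_i$. The estimator

$$\hat\gamma=S_2^{-1}\sum_{i\in L_2\cup H}a_i\tilde Y_i/r_i$$

is unbiased, and its covariance is at most $108\,S_2^{-1}\preceq324\,I$. □
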